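# Transversal Intersections and Generalized Jacobians: A Counterexample and Sharp Rank and Dimension Conditions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns one hypothesis of the transversal intersection theorem of H. J. Sussmann's multidifferential calculus ([10], Theorem 4.3.3). We show that the hypothesis cannot be weakened to its natural pointwise form. This is so even when one map is Lipschitz, with its Clarke generalized Jacobian (CGJ) as multidifferential, and the other is the inclusion of a linear subspace. We also prove a positive theorem which shows that our example is extremal in three respects.

Two convex cones in a space $Y$ are *transversal* if their difference is $Y$, and *strongly transversal* if they also share a nonzero vector. For $i=1,2$, let $F_i$ be a map from $X_i$ to $Y$ with a multidifferential $\mathbf D_i\subseteq L(X_i,Y)$ at $(0,0)$ in the direction of a closed convex cone $C_i$. The hypothesis of Sussmann's theorem has two parts:

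**(P)** $D_1C_1$ and $D_2C_2$ are strongly transversal for every pair $(D_1,D_2)\in\mathbf D_1\times\mathbf D_2$;

**(H)** there is a single linear functional on $Y$ that takes a positive value on each of the cones $D_1C_1\cap D_2C_2$.

Its conclusion implies:

**(I)** for all neighborhoods $U_i$ of $0$, the set $F_1(U_1\cap C_1)\cap F_2(U_2\cap C_2)$ has nonzero points arbitrarily close to $0$.

The half-space condition (H) is singled out in [10], after Definition 4.3.1, as going beyond (P), and it is kept in later separation theorems (cf. [11]). *Is it needed?*

For arbitrary multidifferentials the answer is easy. The zero map $F_2:\mathbb R\to\mathbb C$ is the uniform limit of the maps $s\mapsto\delta(e^{is/\delta}-1)$ as $\delta\downarrow0$, so the unit circle is one of its multidifferentials. If $F_1$ is the identity of $\mathbb C$, then (P) holds and (I) fails. But here the multidifferential is nonconvex, and does not even contain the derivative of $F_2$.

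The question is different when the $F_i$ are Lipschitz, $F_i(0)=0$, and $\mathbf D_i$ is the CGJ $\partial F_i(0)$. Define the *coincidence set* and its *expected dimension* by

$$Z=\{(x_1,x_2)\in C_1\times C_2:F_1(x_1)=F_2(x_2)\},\qquad n=\dim C_1+\dim C_2-\dim Y. \tag{1.1}$$

Theorem 2.3.1 will say that in this setting (P) *does* imply (I), provided that either

**(a)** for each $i$, all members of $\partial F_i(0)$ have the same rank on the linear span of $C_i$, or

**(b)** near $0$, the Hausdorff dimension of $Z$ is at most $n$.

This covers all semialgebraic data, and all data with $n=1$.

Our main result, Theorem 4.2.1, says that *(P) nevertheless does not imply (I) for CGJ's*. For every $n\ge2$ and $\varepsilon>0$ we construct a Lipschitz map $F:\mathbb R^{7n}\to Y$ and a subspace $W$ of codimension $6n$ in a finite-dimensional space $Y$, such that

1. the range of every member of every CGJ of $F$ is transversal to $W$, and meets $W$ in dimension at least $n-1$;
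2. each of these linear maps has a kernel of dimension at most $1$;
3. $F^{-1}(W)$ is homeomorphic to $\mathbb R^n$ and has Hausdorff dimension less than $n+\varepsilon$;
4. *the range of $F$ meets $W$ only at the origin.*

So for CGJ's the condition (H) is superfluous in expected dimension $1$ and in no higher one. In (a) the rank cannot be allowed to drop by one, even from full rank. In (b) the bound $n$ cannot be replaced by any larger number.

The closest earlier example we know is due to Bressan [3]. He found two closed subsets of $\mathbb R^4$ that meet at one point, although a Boltyanskii cone to one is strongly transversal to the Clarke tangent cone to the other. That example sets two notions of tangent cone against each other, and (H) holds in it trivially, since each set has one cone. Ours stays within the calculus of [10], and satisfies every hypothesis of the transversal intersection theorem except (H).

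The construction starts from a Koch-type curve $\Gamma$ that is the zero set of a map with surjective CGJ's. Surjectivity is known to be weaker than the hypothesis of Clarke's implicit function theorem (cf. Bartl and Fabian [1], and the discussion in Denkowski [6]). The use of a fractal arc and an extension argument to defeat a first-order principle goes back to Whitney [13]. For us this step is only auxiliary, since a curve corresponds to $n=1$. The key point is to arrange that *the direction of a chord of $\Gamma$ approximately determines the logarithm of its length, modulo a long period*. The chords of $\Gamma^n$ then cannot fill out a plane, even in the limit. This lets us add equations that vanish on $\Gamma^n$ and yet reduce every linearized solution space to dimension at most one.

We prove the positive theorem in §2. The curve is built and studied in §3, and the example is assembled in §4.

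## 2 When Pairwise Transversality Is Enough

*All linear spaces are finite-dimensional and Euclidean. We write $B(x,r)$ for a closed ball, $\mathcal H^n$ for Hausdorff measure, and $\dim_H$ for Hausdorff dimension. The letter $\mathbf K$ denotes a nonempty compact convex subset of $L(X,Y)$.*

### 2.1 Maps with Derivatives in a Convex Set

The CGJ $\partial G(x)$ of a locally Lipschitz map $G$ is the convex hull of the limits of $DG(x_j)$, where $x_j\to x$ through points of differentiability (cf. [4]).

**Definition 2.1.1** A *$\mathbf K$-map* is a locally Lipschitz map $G$, from an open set $\Omega\subseteq X$ to $Y$, such that $DG(x)\in\mathbf K$ for almost every $x$. □

The derivatives of the mollifications of a $\mathbf K$-map lie in $\mathbf K$, and weak* limits of $\mathbf K$-valued functions are $\mathbf K$-valued. This gives the following standard properties.

(K1) If $G$ is a $\mathbf K$-map and $[x,y]\subseteq\Omega$, then $G(y)-G(x)=D(y-x)$ for some $D\in\mathbf K$.

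(K2) A locally uniform limit of $\mathbf K$-maps is a $\mathbf K$-map. In particular, by rescaling, the derivative of a $\mathbf K$-map $G$ lies in $\mathbf K$ wherever it exists, so $\partial G(x)\subseteq\mathbf K$ for all $x$.

(K3) The restriction of a $\mathbf K$-map to a subspace $S$ is a $\{D|_S:D\in\mathbf K\}$-map.

Also, any locally Lipschitz $G$ is a $\mathbf K$-map near $x$ if $\mathbf K$ is a neighborhood of $\partial G(x)$.

**Fact 2.1.2** *Let $G$ be a $\mathbf K$-map near $x$, and let $S$ be a subspace such that $G(x+v)=o(|v|)$ as $v\to0$ in $S$. Then some $D\in\mathbf K$ vanishes on $S$.*

*Proof.* Let $P$, $P'$ be unit cubes centered at $0$ in $S$, $S^\perp$. The average $D_{r,\delta}$ of $DG$ over the box $x+rP+\delta rP'$ belongs to $\mathbf K$. On this box $|G|\le o(r)+\kappa\delta r$, with $\kappa$ independent of $r$ and $\delta$. Integrating along an edge direction $e$ of $P$ gives $|D_{r,\delta}e|\le o(1)+2\kappa\delta$. Take a limit point as $r,\delta\downarrow0$. □

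The next lemma is a familiar quantitative form of the open mapping theorem (cf. Pourciau [8]).

**Lemma 2.1.3** *Let $C\subseteq X$ be a closed convex cone with $DC=Y$ for all $D\in\mathbf K$. Then there is a $c>0$ such that*

*(i) for every unit vector $p\in Y$ there is a $v\in C\cap B(0,1)$ with $\langle p,Dv\rangle\ge2c$ for all $D\in\mathbf K$;*

*(ii) if $G$ is a $\mathbf K$-map on a neighborhood of $B(x,r)$ and $|G(x)|<cr$, then $G$ has a zero in $(x+C)\cap B(x,r)$.*

*Proof.* The function $(p,D)\mapsto\max\{\langle p,Dv\rangle:v\in C\cap B(0,1)\}$ is continuous, and is positive for $|p|=1$, $D\in\mathbf K$. Let $2c$ be a positive lower bound. Then (i) follows from the minimax theorem.

For (ii), let $y$ minimize $|G(y)|+c|y-x|$ on $(x+C)\cap B(x,r)$. Comparison with $x$ gives $|y-x|<r$. If $G(y)\ne0$, apply (i) to $p=-G(y)/|G(y)|$. By (K1),

$$|G(y+tv)|\le|G(y)|-2ct+O(t^2)\quad\text{as }t\downarrow0,$$

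which contradicts minimality. □

### 2.2 Maps That Avoid a Subspace

*In this subsection $W$ is a proper subspace of $Y$, $\pi$ is the orthogonal projection onto $W^\perp$, $m=\dim W^\perp$, and $n=\dim X-m$. We assume that*

$$DX+W=Y\quad\text{and}\quad DX\cap W\ne\{0\}\qquad\text{for all }D\in\mathbf K. \tag{2.2.1}$$

Equivalently, $\pi D$ is onto and $D$ does not vanish identically on the $n$-dimensional space $\ker\pi D$. In particular $n\ge1$.

We say that a map $G:\Omega\to Y$ *avoids* $W$ if $G(\Omega)\cap W=\{0\}$. In that case $G$ and $\pi G$ have the same nonempty zero set, which we call $Z(G)$.

**Lemma 2.2.1** *Let $G:\Omega\to Y$ be a $\mathbf K$-map that avoids $W$. Suppose that $x_j\in Z(G)$, $r_j>0$, and $B(x_j,jr_j)\subseteq\Omega$. Put $G_j(x)=G(x_j+r_jx)/r_j$. Then a subsequence of $\{G_j\}$ converges locally uniformly to a $\mathbf K$-map $G_\infty:X\to Y$ that vanishes at $0$ and avoids $W$. Along this subsequence, every zero of $G_\infty$ is a limit of zeros of the $G_j$.*

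*Proof.* The limit exists by the Arzelà–Ascoli theorem, and is a $\mathbf K$-map by (K2). If $\pi G_\infty(x)=0$, then $\pi G_j(x)\to0$. Lemma 2.1.3, applied to $\pi\mathbf K$ with $C=X$, gives zeros of $\pi G_j$ converging to $x$. These are zeros of $G_j$, so $G_\infty(x)=0$. □

**Lemma 2.2.2** *If all members of $\mathbf K$ have the same rank, then no $\mathbf K$-map $G:X\to Y$ with $G(0)=0$ avoids $W$.*

*Proof.* The spaces $\ker(\pi D)\cap(\ker D)^\perp$ form a vector bundle of positive rank over $\mathbf K$. The bundle is trivial because $\mathbf K$ is convex. So there is a continuous $u:\mathbf K\to X$ with $Du(D)\in W\setminus\{0\}$ for all $D$.

Let $G_\delta$ be a mollification of $G$, and put $M_\delta(x)=\int_0^1DG_\delta(sx)\,ds\in\mathbf K$. (This factorization is the device behind the generalized differential quotients of [12].) By Brouwer's theorem, the map $D\mapsto M_\delta(u(D))$ has a fixed point $D_\delta\in\mathbf K$. Then

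$$G_\delta(u(D_\delta))-G_\delta(0)=D_\delta u(D_\delta).$$

Any limit point $D$ of the $D_\delta$, as $\delta\downarrow0$, satisfies $G(u(D))=Du(D)\in W\setminus\{0\}$. □

The next two lemmas are an instance of the principle, due to Bishop and Jones [2] and David [5], that a topologically substantial set which is never flat has excess dimension. Our setting allows a short direct proof.

We use the *Besicovitch–Federer theorem* (cf. [7], Chapters 15 and 18) in the following form. Let $E\subseteq\mathbb R^{n+m}$ be compact, with $\mathcal H^n(E)<\infty$, and suppose that $\mathcal H^n(E\cap M)=0$ for every $n$-dimensional $C^1$ submanifold $M$. Then almost every affine $m$-plane is disjoint from $E$.

**Lemma 2.2.3** *If a $\mathbf K$-map $G:X\to Y$ vanishes at $0$ and avoids $W$, then $E=Z(G)\cap B(0,1/2)$ has infinite $\mathcal H^n$-measure.*

*Proof.* Suppose first that $\mathcal H^n(E\cap M)>0$ for some $n$-dimensional $C^1$ submanifold $M$. Let $x$ be a density point of $E\cap M$ in $M$, and let $S=T_xM$. Then $\operatorname{dist}(x+v,E)=o(|v|)$ for $v\in S$, so Fact 2.1.2 gives a $D\in\mathbf K$ that vanishes on $S$. Comparing dimensions, $S=\ker\pi D$. This contradicts (2.2.1), so there is no such $M$.

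Now assume $\mathcal H^n(E)<\infty$. Then almost every affine $m$-plane misses $E$. Taking the affine hull is a submersion from the affinely independent $(m+1)$-tuples to the affine $m$-planes. Hence almost every $(m+1)$-tuple spans a simplex that misses $E$.

Identify $W^\perp$ with $\mathbb R^m$, and let $P=[-1,1]^m$. Lemma 2.1.3(i), a partition of unity on the sphere, and homogeneous extension give a continuous $v:P\to B(0,1/4)$ such that $\langle p,\pi Dv(p)\rangle>0$ for all $p\ne0$ and $D\in\mathbf K$. By (K1),

$$\langle p,\pi G(v(p))\rangle>0\qquad\text{for }p\in\partial P.$$

The same inequality holds for every continuous $\tilde v:P\to B(0,1/2)$ sufficiently close to $v$. By Brouwer's theorem $\pi G\circ\tilde v$ then has a zero, so $\tilde v(P)$ meets $E$. But we can take $\tilde v$ affine on the simplices of a fine triangulation of $P$, and choose its values at the vertices so that every image simplex misses $E$. This is a contradiction. □

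**Lemma 2.2.4** *If a $\mathbf K$-map $G:\Omega\to Y$ avoids $W$, then $\dim_HZ(G)>n$.*

*Proof.* We claim that there is an integer $L\ge3$ such that

(\*) whenever $x\in Z(G)$ and $B(x,Lr)\subseteq\Omega$, there are an $\ell\in\{3,\dots,L\}$ and $2^{\ell n+1}$ points of $Z(G)\cap B(x,3r/4)$ with mutual distances greater than $4\cdot2^{-\ell}r$.

Otherwise, choose for each $L$ a pair $(x_L,r_L)$ violating (\*), and apply Lemma 2.2.1. Since zeros of $G_\infty$ are limits of zeros of the rescaled maps, there is no $\ell\ge3$ for which $Z(G_\infty)\cap B(0,1/2)$ contains $2^{\ell n+1}$ points with mutual distances greater than $4\cdot2^{-\ell}$. So for every $\ell\ge3$ this set is covered by $2^{\ell n+1}$ balls of radius $4\cdot2^{-\ell}$. Its $\mathcal H^n$-measure is then finite, contrary to Lemma 2.2.3.

Start from a ball $B(x_0,r_0)$ to which (\*) applies. Replace it by the balls of radius $2^{-\ell}r_0$ about the points given by (\*). These lie in $B(x_0,r_0)$, and (\*) applies to each of them. Repeating the operation produces a Cantor set $E\subseteq Z(G)$.

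Let $\nu$ be the probability measure on $E$ that divides the mass of each ball equally among its successors, and put $s=n+1/L$. Since $2^{-\ell n-1}\le(2^{-\ell})^s$, a ball of the construction with radius $r$ has mass at most $(r/r_0)^s$.

Let $A\subseteq E$ have more than one point, and let $r$ be the radius of the smallest ball of the construction containing $A$. Then $A$ meets two successors of that ball, so $\operatorname{diam}A\ge2^{-L}r$. Hence $\nu(A)\le(2^L\operatorname{diam}A/r_0)^s$. As $\nu$ has no atoms, it follows that $\mathcal H^s(E)>0$. □

### 2.3 An Intersection Theorem without the Half-Space Condition

**Theorem 2.3.1** *For $i=1,2$, let $F_i:X_i\to Y$ be Lipschitz near $0$, with $F_i(0)=0$, and let $C_i\subseteq X_i$ be a closed convex cone. Assume that (P) holds with $\mathbf D_i=\partial F_i(0)$, and define $Z$, $n$ by (1.1). Then (I) holds in each of the following cases:*

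*(a) for each $i$, the rank of $D_i$ on the span of $C_i$ is the same for all $D_i\in\partial F_i(0)$;*

*(b) $\dim_H(Z\cap U)\le n$ for some neighborhood $U$ of $0$.*

*Proof.* Let $C=C_1\times C_2$, and let $X$ be its span. Define $G:X\to Y\times Y$ by $G(x_1,x_2)=(F_1(x_1),F_2(x_2))$. Let $W$ be the diagonal of $Y\times Y$, and $\pi$ the orthogonal projection onto $W^\perp$. Let $\mathbf K$ consist of the restrictions to $X$ of the maps $D_1\times D_2$, with $D_i\in\partial F_i(0)$.

By (P), every $D\in\mathbf K$ satisfies $\pi DC=W^\perp$ and $DX\cap W\neq\{0\}$. The first condition is open, since it says that $\pi DC$ lies in no closed half-space. Given the first, the second is open too, since $\ker\pi D$ varies continuously. So both hold on a compact convex neighborhood $\mathbf K'$ of $\mathbf K$. By (K3), $G$ is a $\mathbf K'$-map on every sufficiently small open ball $O$ about $0$ in $X$.

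Suppose that (I) fails. Then $G$ vanishes on $Z\cap O$ if $O$ is small. Put $\Omega=O\cap\operatorname{Int}_XC$. For small $x\in\Omega$ we have $|\pi G(x)|\le\kappa|x|$, with $\kappa$ fixed. So Lemma 2.1.3(ii) gives a zero of $\pi G$ in $x+C\subseteq\operatorname{Int}_XC$, whose distance from $x$ is at most a constant times $|x|$. Thus $G|_\Omega$ avoids $W$, and its zeros accumulate at $0$.

By Lemma 2.2.4, $\dim_H(Z\cap O)>n$. Since $O$ can be arbitrarily small, (b) fails.

Next choose zeros $x_j\to0$ in $\Omega$, and radii $r_j$ such that $B(x_j,jr_j)\subseteq\Omega$ and $jr_j\to0$. The limit $G_\infty$ of Lemma 2.2.1 avoids $W$. It is a $\mathbf K''$-map for every compact convex neighborhood $\mathbf K''$ of $\mathbf K$, hence a $\mathbf K$-map. By Lemma 2.2.2 the rank is not constant on $\mathbf K$, so (a) fails as well. □

**Remark 2.3.2** If $n=1$, then (a) holds. Indeed, for $D\in\mathbf K$ the kernel of $D$ is a proper subspace of the line $\ker\pi D$.

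If $Z$ is a countable union of $C^1$ manifolds, as it is for semialgebraic maps and cones, then (b) holds. Indeed, Fact 2.1.2, applied to $\pi G$, puts each of their tangent spaces near $0$ inside $\ker\pi D$ for some $D\in\mathbf K'$. □

## 3 A Curve Whose Chords Record Their Length

*In this section $N$ is a large integer and $\eta=N^{-1/2}$. The constants implicit in $O(\cdot)$ are absolute. We regard $\mathbb C^3$ as a real Euclidean space, and identify it with the subspace $\mathbb C^3\times\{0\}$ of $\mathbb E=\mathbb C^3\times\mathbb R$. A "plane" is a two-dimensional real linear subspace.*

### 3.1 Construction of the Curve

The curve will have its approximate tangent vectors in the compact set

$$T=\{z\in\mathbb C^3:\ z_1z_2z_3=1,\ \ e^{-1}\le|z_k|\le e\ \text{ for }k=1,2,3\}.$$

This set does not depend on $N$. Its points satisfy $\sqrt3\le|z|\le e\sqrt3$, and no two distinct points of $T$ are real multiples of each other.

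Define a continuous piecewise affine map $q:\mathbb R\to\mathbb R^3$ by $q(0)=0$ and

$$q_k'=\tfrac23\ \text{ on }\ ]k-1,k[\,+3\mathbb Z,\qquad q_k'=-\tfrac13\ \text{ on the other open unit intervals with integer endpoints}.$$

Then $q_1+q_2+q_3=0$ and $|q_k|\le2/3$. The map $q$ has period $3$, and in one period it runs once around a nondegenerate triangle. Therefore

$$c_0=\min_\phi|q(\phi+\tfrac32)-q(\phi)|>0. \tag{3.1.1}$$

Define $\rho$, $\alpha$, and $\omega\in\,]0,\pi[$ by

$$\rho=\tfrac14e^{2/(3N)}=4^{-\alpha},\qquad\cos^2(\omega/2)=e^{-1/N}.$$

Then $\frac14<\rho<\frac12$, $\frac12<\alpha<1$, and $\omega=O(\eta)$. Moreover, $\alpha\to1$ as $N\to\infty$.

For $j\in\mathbb Z$, the *intervals of generation $j$* are the intervals $[\ell4^{-j},(\ell+1)4^{-j}]$, $\ell\in\mathbb Z$. Each has four *children* of generation $j+1$. Exactly two coordinates of $q$ decrease on $[j/N,(j+1)/N]$. If their indices are $a<b$, put $\sigma_j=e_a-e_b\in\mathbb R^3$.

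We assign a vector $\theta(I)\in\mathbb R^3$ to each interval. If $0$ is an endpoint of $I$, then $\theta(I)=0$. If $I$ has generation $j$, its children receive, from left to right, the values

$$\theta(I),\qquad\theta(I)+\omega\sigma_j,\qquad\theta(I)-\omega\sigma_j,\qquad\theta(I).$$

These rules are consistent. They determine $\theta$, since every interval descends from one with endpoint $0$. For $I$ of generation $j$, put

$$V_I=\Big(\exp\big(-q_k(j/N)+i\theta_k(I)\big)\Big)_{k=1,2,3}\in T.$$

**Fact 3.1.1** *We have $V_I=\rho\sum V_{I'}$, the sum being over the children of $I$. Moreover, $V_{I'}-V_I=O(\eta)$ if $I'$ is a child of $I$, or an adjacent interval of the same generation.*

*Proof.* The ratio of the $k$-th coordinates of $\rho\sum V_{I'}$ and $V_I$ is

$$\rho e^{1/(3N)}(2+2\cos\omega)=1\ \text{ if }k\in\{a,b\},\qquad 4\rho e^{-2/(3N)}=1\ \text{ otherwise}.$$

The estimate for a child is clear. If $I$ and $I'$ are adjacent at $0$, then $V_I=V_{I'}$. If they are adjacent elsewhere, let $J$ be their smallest common ancestor. They descend from two children of $J$, one through last children only and the other through first children only. So $\theta(I)$ and $\theta(I')$ both equal $\theta(J)+O(\omega)$. □

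Let $\gamma_j:\mathbb R\to\mathbb C^3$ be the continuous map with $\gamma_j(0)=0$ and derivative $(4\rho)^jV_I$ on each $I$ of generation $j$. By Fact 3.1.1, $\gamma_{j+1}$ agrees with $\gamma_j$ at the endpoints of these intervals. Since $4\rho=1+O(\eta)$, we also get $|\gamma_{j+1}-\gamma_j|=O(\eta\rho^j)$ everywhere. So the $\gamma_j$ converge uniformly, as $j\to+\infty$, to a map $\gamma$ with $\gamma(0)=0$ and $|\gamma-\gamma_j|=O(\eta\rho^j)$.

Let $\Gamma=\gamma(\mathbb R)$, and fix $M=48^2$.

**Fact 3.1.2** *If $I$ has generation $j$, $t\in I$, and $|b|\le M$, then*

$$\gamma(t+b4^{-j})-\gamma(t)=b\rho^jV_I+O(\eta\rho^j). \tag{3.1.2}$$

*Consequently, if $N$ is large enough,*

$$\tfrac14|s-t|^\alpha\le|\gamma(s)-\gamma(t)|\le20|s-t|^\alpha\qquad\text{for all }s,t. \tag{3.1.3}$$

*Proof.* The segment from $t$ to $t+b4^{-j}$ meets at most $M+2$ consecutive intervals $I'$ of generation $j$, and $V_{I'}=V_I+O(\eta)$ for each of them. This proves (3.1.2) for $\gamma_j$, and hence for $\gamma$. To get (3.1.3), choose $j$ with $1\le4^j|s-t|<4$, and note that $\rho^j\le|s-t|^\alpha\le4\rho^j$. □

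In particular, $\Gamma$ is closed and homeomorphic to $\mathbb R$.

### 3.2 Equations for the Curve

For $V\in T$, put $U=V/|V|$ and define a real linear map $L_V:\mathbb E\to\mathbb C^3$ by

$$L_V(z,\tau)=z-\langle z,U\rangle U+\tau U.$$

Then $|L_Vx|$ is the distance from $x$ to the line $\mathbb RV$, and $L_V$ is a Lipschitz function of $V$.

**Fact 3.2.1** *Every member of the compact convex set $\mathbf L=\operatorname{co}\{L_V:V\in T\}$ is surjective.*

*Proof.* Suppose that $p\ne0$ is orthogonal to the range of $\sum\lambda_iL_{V_i}$, where $\lambda_i>0$ and $\sum\lambda_i=1$. Testing with $(p,0)$ gives $\sum\lambda_i(|p|^2-\langle p,U_i\rangle^2)=0$. So all the $V_i$ are real multiples of $p$, and therefore equal. Testing with $(0,1)$ now gives $\langle p,U_1\rangle=0$, which is impossible. □

**Lemma 3.2.2** *If $N$ is large enough, there are a compact convex set $\mathbf A$ of surjective linear maps and an $\mathbf A$-map $f_0:\mathbb E\to\mathbb C^3$ such that*

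$$\tfrac12\operatorname{dist}(x,\Gamma)\le|f_0(x)|\le2\operatorname{dist}(x,\Gamma)\qquad\text{for all }x\in\mathbb E. \tag{3.2.1}$$

*Proof.* Write $\delta(x)=\operatorname{dist}(x,\Gamma)$. For $x\notin\Gamma$, choose a nearest point $\gamma(t)$. Let $j$ be the integer with $\rho^j\le\delta(x)<\rho^{j-1}$, so that $\delta(x)<4\rho^j$. Choose an interval $I\ni t$ of generation $j$, and define an affine map by

$$a_x(y)=L_{V_I}(y-\gamma(t)).$$

The point of the line $\gamma(t)+\mathbb RV_I$ nearest to $x$ is $\gamma(t)+b\rho^jV_I$ for some $|b|\le4$. By (3.1.2) it is within $O(\eta\rho^j)$ of $\Gamma$. Therefore

$$(1-O(\eta))\,\delta(x)\le|a_x(x)|\le\delta(x). \tag{3.2.2}$$

Now let $|x'-x|\le\delta(x)/2$, and let $t',j',I'$ be the data chosen for $x'$. Then $|j-j'|\le1$ and $|\gamma(t)-\gamma(t')|\le3\delta(x)\le12\rho^j$. By (3.1.3), $|t-t'|\le48^{1/\alpha}4^{-j}\le M4^{-j}$. Facts 3.1.1 and 3.1.2 give

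$$V_{I'}-V_I=O(\eta),\qquad a_x(\gamma(t'))=O(\eta\rho^j).$$

Since $a_x(x)-a_{x'}(x)=a_x(\gamma(t'))+(L_{V_I}-L_{V_{I'}})(x-\gamma(t'))$, we conclude that

$$Da_{x'}-Da_x=O(\eta),\qquad a_{x'}(x)-a_x(x)=O(\eta\,\delta(x)). \tag{3.2.3}$$

Take a Whitney partition of unity on $\mathbb E\setminus\Gamma$ (cf. [9], Chapter VI, with the cubes subdivided a fixed number of times). This is a smooth, locally finite partition of unity $\{\varphi_i\}$, together with points $x_i$, such that $|x_i-x|\le\delta(x)/2$ on the support of $\varphi_i$, and $\sum|\nabla\varphi_i(x)|=O(1/\delta(x))$. Put

$$f_0=\sum_i\varphi_i\,a_{x_i}\ \text{ off }\Gamma,\qquad f_0=0\ \text{ on }\Gamma.$$

For large $N$, (3.2.1) follows from (3.2.2) and (3.2.3). Off $\Gamma$, the identity $\sum\nabla\varphi_i=0$ gives

$$Df_0(x)=\sum_i\varphi_i(x)Da_{x_i}+\sum_i\big(a_{x_i}(x)-a_x(x)\big)\otimes\nabla\varphi_i(x)=Da_x+O(\eta).$$

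So $f_0$ is continuous, vanishes on $\Gamma$, and has a bounded derivative elsewhere. Hence it is Lipschitz. Since $\Gamma$ lies in a hyperplane, $Df_0$ is almost everywhere within $O(\eta)$ of $\mathbf L$.

By Fact 3.2.1, $\mathbf L$ has a compact convex neighborhood $\mathbf A$ consisting of surjective maps, and $\mathbf A$ does not depend on $N$. For large $N$, $f_0$ is an $\mathbf A$-map. □

### 3.3 Secant Cones

**Definition 3.3.1** The *secant cone* $\operatorname{Sec}(\Sigma)$ of a nonempty subset $\Sigma$ of a linear space is the closure of $\{c(x-y):c\in\mathbb R,\ x,y\in\Sigma\}$. □

A linear map $P$ sends $\operatorname{Sec}(\Sigma)$ into $\operatorname{Sec}(P\Sigma)$. The secant cone of a $C^1$ submanifold contains all its tangent spaces. The topological manifolds $\Gamma^n\subseteq\mathbb E^n$ behave very differently.

**Lemma 3.3.2** *If $N$ is large enough, then for every $n\ge1$ the cone $\operatorname{Sec}(\Gamma^n)$ contains no plane.*

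*Proof.* By a *chord* we mean a difference of two distinct points of $\Gamma$. By (3.1.2), every chord has the form

$$z=\pm b\rho^j\big(V_I+O(\eta)\big),\qquad1\le b<4, \tag{3.3.1}$$

with $I$ of generation $j$. So each nonzero member of $\operatorname{Sec}(\Gamma)$ is a real multiple of a point within $O(\eta)$ of $T$. For large $N$, the odd continuous function $\operatorname{Re}(z_1z_2z_3)$ therefore has no zero on $\operatorname{Sec}(\Gamma)\setminus\{0\}$. But it has a zero on the unit circle of every plane. This settles the case $n=1$.

For $z\in\mathbb C^3$ with nonzero coordinates, define

$$Q(z)=\Big(\tfrac13\log|z_1z_2z_3|-\log|z_k|\Big)_{k=1,2,3},\qquad\phi(z)=\frac{\log|z|}{N\log\rho}.$$

The map $Q$ depends only on the line $\mathbb Rz$, is Lipschitz near $T$, and satisfies $Q(V_I)=q(j/N)$. For the chord (3.3.1) we thus have $Q(z)=q(j/N)+O(\eta)$. Also $\phi(z)=j/N+O(1/N)$. Hence

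$$Q(z)=q(\phi(z))+O(\eta)\qquad\text{for every chord }z. \tag{3.3.2}$$

This is the relation between direction and length announced in §1.

Suppose now that $\operatorname{Sec}(\Gamma^n)$ contains a plane $S$. By the case $n=1$, the projection of $S$ to each factor has dimension at most one. So there are two factors such that the projection of $S$ to their product is

$$\mathbb Ru\times\mathbb Ru'\subseteq\operatorname{Sec}(\Gamma\times\Gamma),$$

where $u,u'\in\operatorname{Sec}(\Gamma)$ are unit vectors.

Fix $h\in\mathbb R$. The vector $(u,\rho^{Nh}u')$ is a limit of multiples of pairs of chords $(z^\nu,w^\nu)$. Then

$$Q(z^\nu)\to Q(u),\qquad Q(w^\nu)\to Q(u'),\qquad\phi(w^\nu)-\phi(z^\nu)\to h.$$

Along a subsequence, $\phi(z^\nu)$ converges modulo $3$ to some $\phi_h$. By (3.3.2),

$$Q(u')-Q(u)=q(\phi_h+h)-q(\phi_h)+O(\eta).$$

Taking $h=0$ gives $|Q(u')-Q(u)|=O(\eta)$. Taking $h=3/2$ and using (3.1.1) gives $|Q(u')-Q(u)|\ge c_0-O(\eta)$. For large $N$ these estimates are incompatible. □

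## 4 The Counterexample

### 4.1 Redundant Equations

**Lemma 4.1.1** *Let $\Sigma$ be a nonempty subset of a Euclidean space $X$ of dimension at least two, and assume that $\operatorname{Sec}(\Sigma)$ contains no plane. Then there are an integer $k$, a compact convex set $\mathbf B\subseteq L(X,\mathbb R^k)$, and a $\mathbf B$-map $g:X\to\mathbb R^k$, such that $g=0$ on $\Sigma$ and $\dim\ker B\le1$ for every $B\in\mathbf B$.*

*Proof.* Let $v\notin\operatorname{Sec}(\Sigma)$ be a unit vector, and let $P_v$ be the orthogonal projection onto $v^\perp$. The closed cone $\operatorname{Sec}(\Sigma)$ meets $\ker P_v$ only at $0$. So there is a $\kappa_v$ such that $|x-y|\le\kappa_v|P_v(x-y)|$ for all $x,y\in\Sigma$.

It follows that $\langle x,v\rangle=\psi_v(P_vx)$ on $\Sigma$, for a $\kappa_v$-Lipschitz real function $\psi_v$ on $P_v\Sigma$. Extend $\psi_v$ to $v^\perp$ with the same Lipschitz constant, and put

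$$g_v(x)=\langle x,v\rangle-\psi_v(P_vx).$$

Then $g_v$ vanishes on $\Sigma$. It is a $\mathbf B_v$-map for the compact convex set

$$\mathbf B_v=\{\beta\in L(X,\mathbb R):\ \beta(v)=1,\ \|\beta\|\le1+\kappa_v\}.$$

No member of $\mathbf B_v$ has a zero in the open ball $O_v$ with center $v$ and radius $(1+\kappa_v)^{-1}$.

The planes that meet $O_v$ form an open subset of the Grassmannian of planes in $X$. By hypothesis, these open sets cover the Grassmannian as $v$ varies. Choose $v_1,\dots,v_k$ giving a finite subcover, and put

$$g=(g_{v_1},\dots,g_{v_k}),\qquad\mathbf B=\mathbf B_{v_1}\times\dots\times\mathbf B_{v_k}.$$

The kernel of any $B\in\mathbf B$ misses every $O_{v_i}$, so it contains no plane. □

### 4.2 The Main Theorem

**Theorem 4.2.1** *Let $n\ge2$ and $\varepsilon>0$, and put $X=\mathbb R^{7n}$. There are an integer $k$ and a Lipschitz map*

$$F=(f,g):X\to Y=\mathbb R^{6n}\times\mathbb R^k,\qquad F(0)=0,$$

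*with the following properties, where $W=\{0\}\times\mathbb R^k$.*

*(i) All the sets $\partial F(x)$, $x\in X$, lie in one compact convex set $\mathbf K$, and every $D\in\mathbf K$ satisfies*

$$DX+W=Y,\qquad\dim(DX\cap W)\ge n-1,\qquad\dim\ker D\le1.$$

*(ii) $|g(x)|\le\varepsilon|f(x)|$ for all $x$. In particular, $F(X)\cap W=\{0\}$.*

*(iii) The set $F^{-1}(W)=F^{-1}(0)$ is homeomorphic to $\mathbb R^n$ and has Hausdorff dimension less than $n+\varepsilon$.*

*Proof.* Choose $N$ so large that the results of §3 hold and $n/\alpha<n+\varepsilon$. Identify $X$ with $\mathbb E^n$, and put

$$\Sigma=\Gamma^n,\qquad f(x_1,\dots,x_n)=(f_0(x_1),\dots,f_0(x_n)).$$

By (3.2.1), $f$ vanishes on $\Sigma$ and $|f(x)|\ge\frac12\operatorname{dist}(x,\Sigma)$.

Lemmas 3.3.2 and 4.1.1 provide $k$, $\mathbf B$ and $g$. Multiplying $g$ and $\mathbf B$ by a small positive number, we may assume that $g$ has Lipschitz constant at most $\varepsilon/2$. Since $g$ vanishes on $\Sigma$, (ii) follows. Also $F^{-1}(W)=F^{-1}(0)=\Sigma$, and $0\in\Sigma$.

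By (3.1.3), $\Sigma$ is bi-Lipschitz equivalent to $\mathbb R^n$ with the metric $|s-t|^\alpha$. Its Hausdorff dimension is therefore $n/\alpha$, which proves (iii).

Let $\mathbf K$ consist of the maps $D=(A,B)$, where $B\in\mathbf B$ and $A$ is block diagonal with $n$ blocks from the set $\mathbf A$ of Lemma 3.2.2. Then $\mathbf K$ is compact and convex, and $F$ is a $\mathbf K$-map. By (K2), $\partial F(x)\subseteq\mathbf K$ for all $x$.

Each such $A$ is surjective, so $DX+W=Y$ and $\dim\ker A=n$. Moreover $\dim\ker D\le\dim\ker B\le1$. Finally, $DX\cap W=D(\ker A)$, which has dimension at least $n-1$. □

**Corollary 4.2.2** *For every $n\ge2$ and $\varepsilon>0$ there are Lipschitz maps $F_1,F_2$ vanishing at $0$, and closed convex cones $C_1,C_2$, with expected dimension $n$, such that (P) holds for $\mathbf D_i=\partial F_i(0)$ and (I) fails. They can be chosen so that $F_2$ is linear and injective, every member of $\mathbf D_1$ has a kernel of dimension at most one, and $\dim_HZ<n+\varepsilon$.*

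*Proof.* Take $F_1=F$ and $C_1=X_1=X$. Let $F_2$ be the inclusion of $C_2=X_2=W$ in $Y$. The expected dimension is $7n+k-(6n+k)=n$, and $Z=\Sigma\times\{0\}$. □

A CGJ is a multidifferential, as noted in [10], §1. So Theorem 4.3.3 of [10] becomes false if (H) is omitted, even for CGJ's. The corollary also proves the three sharpness assertions made in §1.

**Remark 4.2.3** The choice of a subspace for $W$ is forced if the second family is to consist of a single cone. For any other convex cone, (P) implies (H), by Lemma 4.3.2 of [10].

On the other hand, $C_1$ can be an orthant, as it is for needle variations. If we compose $F$ with a linear map that sends the nonnegative orthant of $\mathbb R^{7n+1}$ onto $X$, then (P) still holds and (I) still fails. □

**Remark 4.2.4** The example shows that the Lipschitz multiplier rule has no matrix form. The constraint $f=0$ has surjective CGJ's, and $g$ vanishes on the whole feasible set. For each linear functional $\lambda$ on $\mathbb R^k$, Clarke's multiplier rule [4], applied to $\lambda g$, yields a pair $(A,B)\in\partial F(0)$ and a functional $p$ with $\lambda B=pA$. This is exactly the failure of (H).

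For $C^1$ maps these identities combine into a single identity $B=\Lambda A$. Here, by contrast, $B-\Lambda A$ has rank at least $n-1$ for every $(A,B)\in\mathbf K$ and every matrix $\Lambda$, since it agrees with $B$ on $\ker A$. □

**Remark 4.2.5** The dimension $k$ of $W$ comes from a compactness argument, and we have not determined its least possible value. It is at least $2$: if $W$ is a line, then (P) makes every member of $\partial F(0)$ surjective, and Theorem 2.3.1(a) applies. □
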